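# Computational Limits of Learning Linear Properties of Bounded-Gate Quantum Circuits from Random Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean values of a circuit made of Clifford gates and $d$ tunable RZ gates can be learned to mean-square error $\epsilon$ in time $d^{O(C/\epsilon)}$, where $C$ bounds the average squared gradient. How far can this runtime be reduced when the layout is unknown and the training inputs are uniformly random? We first consider classical learners with one snapshot per input. At any fixed non-integer ratio $C/\epsilon>1$, their best runtime exponent converges, as $\epsilon\to0$, to the best exponent for learning noisy parities of $\lfloor C/\epsilon\rfloor$ bits. For large ratios, this lowers the known exponent from $8C/\epsilon$ to $0.8C/\epsilon$. Next, write the known runtime as $2^{O(L)}$, with $L=\log_2\binom d{\lfloor C/2\epsilon\rfloor}$ and $2\le C/\epsilon\le d$. If learning with errors (LWE) is exponentially hard, time $2^{\Omega(L/\log L)}$ is necessary at error $1/16$, even on two qubits and for quantum learners holding a copy of each output state. Finally, if LWE is polynomially hard and mixed input states are allowed, no polynomial-time learner reaches this error for $C=d^{\Omega(1)}$, even when it can read Pauli expectation values without any noise.

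## INTRODUCTION

A classical surrogate of a quantum circuit is trained on measurement data and then predicts mean values with no further use of the device. Its value depends on the amount of data it needs and on the time needed to process those data.

Du, Hsieh and Tao [1] studied both costs for circuits of Clifford gates and $d$ tunable RZ gates. Polynomially many examples always suffice. To control the runtime, they fit a truncated trigonometric kernel to classical shadows [2] collected at uniformly random angles. If the average squared gradient is at most $C$, their model reaches error $\epsilon$ in time about $d^{8C/\epsilon}$. Later work extended this model to noisy processors [3], and obtained faster surrogates for circuits with few frequency modes by using coherent access to the circuit [4].

The hardness result of Ref. [1] does not tell us whether this runtime is necessary. Its proof, based on Ref. [5], uses an input distribution concentrated on special angles. It also imposes no gradient bound and concerns classical learners only. This leaves the following question:

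> *What is the computational cost of learning a bounded-gate circuit with a bounded gradient from uniformly random inputs?*

We give three answers.

1. For classical learners with one snapshot per input, at a fixed non-integer ratio $C/\epsilon>1$ and vanishing $\epsilon$, the optimal exponent of $d$ is exactly that of learning sparse noisy parities. This equivalence needs no assumption.
2. Under exponential hardness of LWE, the kernel runtime is optimal up to a logarithmic factor in its exponent, already at constant error. This holds for quantum learners with a few copies per input, on two-qubit circuits with a mixed input state.
3. Under polynomial hardness of LWE, the problem with $C=d^{\Omega(1)}$ stays hard when shot noise is removed entirely. Lattice reduction breaks the usual hard instances in this limit. We restore hardness with a mixed input state whose small Fourier coefficients take over the role of noise.

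## RESULTS

**Problem setup.—** Let $U(x)$ be an $N$-qubit circuit of $G$ gates. It consists of Clifford gates and $d$ rotations $\mathrm{RZ}(x_j)=e^{-ix_jZ/2}$, one for each angle. For an arbitrary input state $\rho_0$, set
$$\rho(x)=U(x)\rho_0U(x)^\dagger,\qquad f(x)=\mathrm{Tr}(\rho(x)O).$$
The layout is unknown. The known observable $O=\sum_Po_PP$ has $m$ Pauli terms of weight at most $K$, with $\sum_P|o_P|\le1$. Expectations and $L_2$ norms refer to the uniform measure on $\mathbb T^d$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. The promise is
$$\mathbb E\,\|\nabla f(x)\|_2^2\le C.\tag{1}$$

A *passive learner* receives independent uniform inputs $x$, together with data about $\rho(x)$. With probability at least $2/3$, it must output a classical description of a function $h:\mathbb T^d\to[-1,1]$ with $\|h-f\|^2\le\epsilon$. Its runtime covers training and one prediction. The kernel model of Ref. [1] is a passive learner that needs one Pauli snapshot per input.

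**The exact exponent at small error.—** In the sparse noisy parity problem, one sees uniform strings $a\in\{\pm1\}^d$ with noisy values of $a^S=\prod_{j\in S}a_j$, and must find the set $S$, where $|S|\le k$. Let $\mathsf p(k)$ be the best runtime exponent of $d$ achievable for every constant noise rate below $1/2$.

Let $\mathsf e(C,\epsilon)$ be the best runtime exponent of a classical passive learner with one snapshot per input, for constant $C,\epsilon$ and a single-qubit Pauli observable. The formal statement and proof of the next theorem are in Supplementary Material (SM) B.

**Theorem 1 (informal).** *For all constants $C\ge\epsilon$ with $0<\epsilon<1$, we have $\mathsf e(C,\epsilon)\le\mathsf p(\lfloor C/\epsilon\rfloor)$. For every non-integer $R>1$,*
$$\lim_{\epsilon\to0}\mathsf e(R\epsilon,\epsilon)=\mathsf p(\lfloor R\rfloor).$$

Valiant's algorithm [6] gives $\mathsf p(k)\le0.8k$ for large $k$. The exponent in Ref. [1] can therefore be divided by ten for large ratios. A factor of four in this gain comes from sharper truncation alone.

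Any further gain that holds for all small $\epsilon$ gives a faster parity algorithm. In particular, an exponent $o(C/\epsilon)$, uniformly in $\epsilon$, would refute the standard conjecture $\mathsf p(k)=\Omega(k)$. By Ref. [7], it would also learn Boolean $k$-juntas in time $d^{o(k)}$.

**A nearly tight bound at constant error.—** The hard instances in Theorem 1 have $\epsilon$ exponentially small in $C/\epsilon$. They leave open a runtime such as $d^{O(\log(1/\epsilon))}2^{O(C/\epsilon)}$. The next theorem, proved in SM C, excludes it.

**Theorem 2 (informal).** *Assume that LWE is exponentially hard for quantum circuits. Let $\epsilon\le1/16$, $2\le C/\epsilon\le d$ and $L=\log_2\binom d{\lfloor C/2\epsilon\rfloor}$. A passive learner, classical or quantum, that receives $\mathrm{poly}(L)$ copies of each $\rho(x)$ needs time*
$$\epsilon\cdot2^{\Omega(L/\log L)}.$$
*This holds for two-qubit circuits with $d$ gates and a known mixed input state.*

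On these circuits the kernel model takes time $2^{O(L)}/\epsilon$, so its exponent is optimal up to a factor $O(\log L)$. At constant error, polynomial time is impossible once $C/\epsilon$ grows faster than $\log\log d$. The same proof shows that the $2^{O(d)}$ cost of the full expansion is nearly optimal.

**Corollary 1.** *Under the same assumption, without promise (1), passive learning to error $1/16$ from $\mathrm{poly}(d)$ copies per input needs time $2^{\Omega(d/\log d)}$. This holds for one qubit, $O(d)$ gates and a known mixed input state.*

The hard circuits also constrain the later surrogates, under the same assumption. They apply only $k$ of the $d$ rotations to the measured qubit.

- For $k=\lfloor\log_2d\rfloor$, the evolved observable has at most $d$ frequency modes. After padding to $d$ qubits, the circuits lie in the efficient regime of Ref. [4]. Passive learning still takes time $d^{\Omega(\log d/\log\log d)}$, so random snapshots cannot replace the coherent access used there.
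- Suppose each rotation is followed by a phase flip with probability $p\le1/4$, and $\epsilon\le1/64$. The input $|+\rangle$ then produces the hard states with $k=\Theta(p^{-1}\log(1/\epsilon))$, provided $k\le d/2$. This is the order of the noise-dependent truncation level in Ref. [3].

**Hardness without shot noise.—** The targets above are multiples of $\cos(s\cdot x)$. Exact Pauli expectation values would reveal $s\cdot x$ modulo $2\pi$ to any precision, and lattice reduction solves such problems [9,10]. One might therefore hope that the difficulty disappears with infinitely many shots. SM D shows that it does not.

**Theorem 3 (informal).** *Assume that LWE is polynomially hard for quantum circuits, and fix $\delta\in(0,1)$. For $C=d^\delta$ and $\epsilon=1/16$, no passive quantum learner runs in time $\mathrm{poly}(N,G)$ in either of the following settings.*

*(a) The learner may read $\mathrm{Tr}(\rho(x)P)$ to any precision, for adaptively chosen Pauli strings $P$, at each training input. The input state is unknown and mixed, with an $O(d)$-bit description.*

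*(b) The learner may request any number of copies of each $\rho(x)$. The input state is $|00\rangle$.*

Rescaling the observable gives the same conclusions for $C=1$ and $\epsilon=d^{-\delta}/16$.

**Remark.** All three lower bounds need both an unknown layout and random training inputs. They do not apply to learners that choose their inputs.

## DISCUSSION

For random training inputs, the dependence on $C/\epsilon$ in Ref. [1] reflects a computational obstruction. Under the stated assumptions, neither another learning model nor a quantum computer removes it. Exact Pauli data do not restore polynomial time either. Substantially faster surrogates must use more information, such as the layout or data at designed inputs.

Three questions remain open. The factor $\log L$ makes Theorem 2 uninformative for constant $C/\epsilon$, and we do not determine $\mathsf e(C,1/16)$. Theorem 3(a) uses the freedom to choose $\rho_0$, and we do not know whether it holds for stabilizer inputs. Finally, our hard circuits have commuting rotations. Noncommuting rotations might give a lower bound of $2^{\Omega(d)}$.

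## METHODS

**Proof sketch of Theorem 1.** For each angle, keep only the sign of its cosine or only the sign of its sine. Conditioning on these signs cancels all Pauli paths but one, so the data become exactly a noisy parity. A random choice between cosine and sine selects any given path of degree at most $k$ with probability at least $2^{-k}$. Conversely, a shared random phase turns a parity example into a uniform input and one copy of a circuit's output state.

**Proof sketch of Theorem 2.** Copies of the output state can be prepared from a noisy value of $s\cdot x$. Under LWE, such data are indistinguishable from data that depend on $s$ only through a short hash. By Bessel's inequality, one hypothesis correlates with only a few of the candidates that share a hash value.

**Proof sketch of Theorem 3.** An auxiliary register gives the target many small Fourier coefficients. Any bounded list of Pauli queries imposes a well-conditioned linear system on them. A tiny change in the phases $s\cdot x$ can therefore be absorbed by a tiny change in the coefficients. A volume comparison then shows that exact answers can be simulated from noisy phases.

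---

# Supplementary Material

## SM A. Preliminary and literature review

### A.1 Conventions

Each example costs at least $d$ steps, and each copy or query costs at least one. A prediction may be a random number in $[-1,1]$ with mean $h(x)$. We write $\hat g(s)=\mathbb E[g(x)e^{-is\cdot x}]$. For real $h,f$ and $s\ne0$, Parseval's identity gives
$$|\hat h(s)-\hat f(s)|\le\|h-f\|/\sqrt2.\tag{2}$$

A learner with runtime $t$ reads real numbers at unit cost per binary digit, and exact labels are rounded at random to the requested precision. We describe reductions in real arithmetic. Working with $O(t)$ digits changes the learner's view by $o(1)$ in total variation. In SM B, $O(\log t)$ digits suffice, with the remaining digits of each $x_j/2\pi$ drawn uniformly on demand.

For $|b|\le1$, define the qubit state
$$\chi(b)=\tfrac12\big(I+\mathrm{Re}(b)X+\mathrm{Im}(b)Y\big).$$
The gate $\mathrm{RZ}(x)$ maps it to $\chi(be^{ix})$.

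Each $s\in\{0,\pm1\}^d$ defines a circuit on a probe qubit in state $\chi(\lambda)$, with $0<\lambda\le1$, and an idle qubit in state $|0\rangle$. Rotation $j$ acts on the probe if $s_j=1$, on the probe between two $X$ gates if $s_j=-1$, and on the idle qubit if $s_j=0$. The probe ends in $\chi(\lambda e^{is\cdot x})$. If $O$ is $X$ on the probe and $s$ has $k\ge1$ nonzero entries, then
$$f_s(x)=\lambda\cos(s\cdot x),\qquad\|f_s\|^2=\lambda^2/2,\qquad\mathbb E\|\nabla f_s\|_2^2=k\lambda^2/2.\tag{3}$$
For $s\in\{0,1\}^d$, this is the family used for the sample lower bound of Ref. [1].

### A.2 Trigonometric expansion

Put $\Phi_0=1$, $\Phi_1=\cos$ and $\Phi_{-1}=\sin$. For $\omega\in\{0,\pm1\}^d$, let $\Phi_\omega(x)=\prod_j\Phi_{\omega_j}(x_j)$, and let $|\omega|$ be the size of the support of $\omega$. These functions are orthogonal, with $\|\Phi_\omega\|^2=2^{-|\omega|}$.

If $f=\sum_\omega\alpha_\omega\Phi_\omega$, then $\mathbb E\|\nabla f\|_2^2=\sum_\omega|\omega|2^{-|\omega|}\alpha_\omega^2$. Under (1), the truncation $f^{\le k}$ to $|\omega|\le k$ therefore satisfies
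$$\|f-f^{\le k}\|^2\le C/(k+1).\tag{4}$$

Say that $\tau\in\{\pm1\}^d$ *extends* $\omega$ if they agree on the support of $\omega$. The following is the standard Pauli-path expansion [11,12].

**Lemma 1.** *For each Pauli string $P$, there is a set $\Omega\subseteq\{0,\pm1\}^d$ such that*
$$f_P(x):=\mathrm{Tr}(\rho(x)P)=\sum_{\omega\in\Omega}\alpha_\omega\Phi_\omega(x),$$
*and every $\tau$ extends exactly one element of $\Omega$. At most $2^k$ elements of $\Omega$ have $|\omega|\le k$.*

*Proof.* Conjugate $P$ by the gates, from last to first. A Clifford gate maps a signed Pauli string to another one. A rotation fixes a string $Q$ that commutes with its generator. Otherwise it maps $Q$ to $\cos(x_j)Q+\sin(x_j)Q'$, for a signed string $Q'$.

This generates a binary tree. Let $\Omega$ record the monomials at its leaves. Each $\tau$ selects one branch at every node, and so extends exactly one leaf. Taking $\tau$ uniform gives $\sum_{\omega\in\Omega}2^{-|\omega|}=1$, which implies the count. ∎

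### A.3 Computational problems

In $\mathsf{SP}(d,k,\beta)$, the examples are pairs $(a,y)\in\{\pm1\}^d\times\{\pm1\}$ with $a$ uniform and $\mathbb E[y\mid a]=\beta'a^S$. The set $S$, with $|S|\le k$, and the bias $\beta'\in[\beta,1]$ are unknown. A solver must find $S$ with probability $2/3$.

Let $\mathsf p(k,\beta)$ be the infimum of the exponents of $d$ over classical solvers. It can only increase as $\beta$ decreases, and exhaustive search bounds it by $k$. We set $\mathsf p(k)=\lim_{\beta\to0}\mathsf p(k,\beta)$. Valiant [6] solves the problem in time $d^{0.8k}\mathrm{poly}(1/\beta)$ for large $d$ and $k$.

For a constant $c\ge1$ and a dimension $\ell$, put $\sigma=\ell^{-c}$ and let $q$ be the least prime at least $\ell^{c+1}$. The problem $\mathsf{LWE}_c$ is to distinguish samples
$$\Big(\mathbf a,\ \tfrac{2\pi}q\,\mathbf a\cdot\mathbf w+e\Big)\in\mathbb Z_q^\ell\times\mathbb T$$
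from uniform ones. The secret $\mathbf w\in\mathbb Z_q^\ell$ is uniform and common to all samples. Each sample has a fresh uniform $\mathbf a$ and fresh $e\sim\mathcal N(0,\sigma^2)$. These parameters lie in the range of Regev's reduction from worst-case lattice problems [8]. Our assumptions are as follows.

- **Polynomial hardness.** For every $c$, quantum circuits of size $\mathrm{poly}(\ell)$ have negligible advantage.
- **Exponential hardness.** For every $c$ there is $c'>0$ such that, for large $\ell$, quantum circuits of size $2^{c'\ell}$ have advantage at most $2^{-c'\ell}$.

Polynomial hardness gives one-way functions, and hence pseudorandom functions, secure against polynomial-size quantum circuits [18,19].

### A.4 Literature review

**Surrogates of quantum circuits.** Refs. [1,3] give the runtime upper bounds that we examine. Ref. [4] proves sample lower bounds for circuits with universal fixed gates. It also separates surrogates from classical simulators that have no data. Our lower bounds concern runtime in a class where few samples suffice. Noisy parity has previously been used to show hardness of learning output distributions of near-Clifford circuits [17].

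**Parities and lattices.** Feldman, Gopalan, Khot and Ponnuswami [7] reduced several Boolean learning problems to noisy parity. Theorem 1 follows their program, with reductions in both directions that preserve the exponent. Song, Zadik and Bruna [9] proved lattice-based hardness for noisy cosine neurons with Gaussian inputs. Lemma 4 below is a short version of known reductions for binary and sparse LWE secrets [13–15], and its idea belongs to those works.

**Exact labels.** Ref. [9] also shows that lattice reduction learns a cosine neuron when the noise is exponentially small. Noise-free hardness for neural networks [16] uses piecewise-linear gates to round the inputs. Trigonometric polynomials cannot round exactly, and Lemma 5 supplies a different mechanism.

## SM B. Equivalence with sparse noisy parity (Proof of Theorem 1)

**Theorem (formal statement of Theorem 1).** *Let $0<\epsilon<1$ and $k=\lfloor C/\epsilon\rfloor\ge1$. Put*
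$$\Delta=\epsilon-\frac C{k+1},\qquad\zeta=\tfrac12\sqrt{2^{-k}\Delta},\qquad\beta_0=3^{-K}(2/\pi)^k\zeta,\qquad\beta_1=2^{k+1}\sqrt\epsilon.$$
*Consider classical passive learners with one Pauli snapshot per input.*

*(a) A solver for $\mathsf{SP}(d,k,\beta_0)$ with runtime $t$ gives a learner with runtime $\tilde O(mt)\,\mathrm{poly}(2^k,3^K,1/\Delta)$.*

*(b) Suppose $C,\epsilon$ are constants, $C/\epsilon$ is not an integer and $\beta_1\le1$. A learner for two-qubit circuits with runtime $t$ gives a solver for $\mathsf{SP}(d,k,\beta_1)$ with runtime $\tilde O(t)$.*

Under the conditions of (b), the two parts give
$$\mathsf p(k,\beta_1)\le\mathsf e(C,\epsilon)\le\mathsf p(k,\beta_0)\le\mathsf p(k).$$
The upper bound needs only (a). Since $\beta_1\to0$ as $\epsilon\to0$ at fixed ratio, the informal statement follows. The proof uses two lemmas, which are proved afterwards.

**Lemma 2 (angles to bits).** *Fix $\tau\in\{\pm1\}^d$, and let $\omega\in\Omega$ be the element that it extends, with support $S$. Put $a_j=\mathrm{sgn}\,\Phi_{\tau_j}(x_j)$. Then $a$ is uniform and*
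$$\mathbb E[f_P(x)\mid a]=(2/\pi)^{|S|}\alpha_\omega\,a^S.$$

**Lemma 3 (bits to angles).** *Let $(a,y)$ be a parity example with bias $\beta'$ and $|S|=k'\ge1$, and let $s$ be the indicator vector of $S$. Draw $\phi\in\mathbb T$ uniformly. Then draw the $x_j$ independently with densities $(1+a_j\cos(x_j-\phi))/2\pi$, and prepare $\chi(\kappa ye^{ik'\phi})$, where $0<\kappa\le1$. The input $x$ is uniform, and the qubit conditioned on $x$ has state*
$$\chi\big(\kappa\beta'2^{-k'}e^{is\cdot x}\big).$$

*Proof of (a).* Fix a Pauli term $P$ of weight $w\le K$. If the bases of a snapshot match $P$, let $y$ be the product of the outcomes on its support. Otherwise let $y$ be a random sign. Then $\mathbb E[y\mid x]=3^{-w}f_P(x)$.

In one trial, draw $\tau$ uniformly and convert fresh inputs by Lemma 2. Run the solver for at most $t$ steps on $(a,y)$, and again on $(a,-y)$. For each returned set of size at most $k$, add the restriction of $\tau$ to that set to a candidate list.

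Suppose $|\omega|\le k$ and $|\alpha_\omega|\ge\zeta$. With probability at least $2^{-k}$, $\tau$ extends $\omega$. One of the two runs then receives a valid instance of $\mathsf{SP}(d,k,\beta_0)$. Each trial thus lists $\omega$ with probability at least $\frac23\,2^{-k}$. By Lemma 1, $\lceil2^{k+1}\ln(6m2^k)\rceil$ trials per term list all such $\omega$ for all terms, except with probability $1/6$.

Next estimate each listed coefficient
$$\alpha_\omega=3^w2^{|\omega|}\,\mathbb E[y\Phi_\omega(x)]$$
to within $\zeta/2$ on fresh examples. By Hoeffding's inequality, this can be done within the claimed time and with total failure probability $1/6$. Keep the estimates of modulus at least $\zeta$, and call the resulting polynomial $h_P$.

No zero coefficient is kept. Each of the at most $2^k$ nonzero coefficients of $f_P^{\le k}$ is reproduced to within $2\zeta$. Hence
$$\|h_P-f_P^{\le k}\|^2\le2^k(2\zeta)^2=\Delta.$$
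For $h=\sum_Po_Ph_P$, the triangle inequality gives $\|h-f^{\le k}\|^2\le\Delta$. Orthogonality and (4) then give $\|h-f\|^2\le\epsilon$. Clipping $h$ to $[-1,1]$ cannot increase the error. ∎

*Proof of (b).* The case $S=\emptyset$ is detected by estimating $\mathbb Ey$, so let $|S|=k'\ge1$. Put $\mu=\sqrt{C/(k\epsilon)}$, which lies in $(1,\sqrt2)$.

Lemma 3 simulates the circuit (3) with $\lambda=\kappa\beta'2^{-k'}$, and its snapshots can be sampled classically. At $\kappa=1$ we have $2\epsilon\le\lambda^2/2\le1$. Some $\kappa=\mu^{-j/2}$, with an integer $0\le j\le\log_\mu(1/\epsilon)$, therefore gives
$$\mu\epsilon\le\lambda^2/2\le\mu^2\epsilon.$$
For this choice, (1) holds because $k'\mu^2\epsilon\le C$. A successful hypothesis satisfies
$$\mathbb E[hf_s]\ge\|f_s\|\big(\|f_s\|-\sqrt\epsilon\big)\ge(\sqrt\mu-1)\epsilon.\tag{5}$$

We use this to test whether a given set $J$ is disjoint from $S$. In every example, replace the $a_j$ with $j\in J$ by fresh signs. For each of the constantly many guesses $(k',\kappa)$, run the learner $O(\log d)$ times, with its time limit enforced. On $O(\log d)$ fresh converted examples, estimate the correlation of each hypothesis with the outcome of measuring $X$. Accept if some estimate exceeds half the right side of (5).

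If $J\cap S=\emptyset$, the distribution of examples is unchanged, and the correct guess gives (5). Otherwise $y$ is a uniform sign independent of the modified $a$, so every correlation is zero. The test can thus be made to err with probability at most $1/d$. Binary search finds $S$ with $O(k\log d)$ tests. ∎

### B.1 The two conversions (Proofs of Lemmas 2 and 3)

*Proof of Lemma 2.* The signs $a_j$ are independent and uniform. Given $a$, the angles are independent and uniform on half circles. The conditional mean of $\Phi_{\tau_j}(x_j)$ is $2a_j/\pi$, and that of $\Phi_{-\tau_j}(x_j)$ is zero. Only monomials extended by $\tau$ contribute, and Lemma 1 leaves exactly one. ∎

*Proof of Lemma 3.* Averaging over $a$ shows that $x$ is uniform and independent of $\phi$. By Bayes' rule, given $(x,\phi)$ the $a_j$ are independent with means $\cos(x_j-\phi)$. Given $a$, the label $y$ is independent of $(x,\phi)$. Therefore
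$$\mathbb E[ye^{ik'\phi}\mid x]=\beta'\,\mathbb E_\phi\Big[e^{ik'\phi}\prod_{j\in S}\cos(x_j-\phi)\Big]=\beta'2^{-k'}e^{is\cdot x}.$$
In the last step, the only surviving term takes $\frac12e^{i(x_j-\phi)}$ from every cosine. The claim follows because $\chi$ is affine. ∎

## SM C. Lower bound at constant error (Proof of Theorem 2 and Corollary 1)

**Theorem (formal statement of Theorem 2).** *Assume exponential hardness of LWE. For every $a\ge0$ there are $c_0,L_0>0$ with the following property. Let $\mathcal S\subseteq\{0,\pm1\}^d$ consist of vectors with exactly $k\ge1$ nonzero entries, and suppose $L=\log_2|\mathcal S|\ge\max(k,L_0)$. Let $2\sqrt\epsilon\le\lambda\le1/2$. Any passive quantum learner that receives $T\le L^a$ copies per input and learns every $f_s$, $s\in\mathcal S$, to error $\epsilon$ has runtime*
$$t\ge\epsilon\,2^{c_0L/\log_2L}.$$

To obtain Theorem 2, take the binary vectors of weight $k=\lfloor C/2\epsilon\rfloor\le d/2$ and $\lambda=2\sqrt\epsilon$. Then $L\ge k$, and (3) gives (1). To obtain Corollary 1, take $\mathcal S=\{\pm1\}^d$ and $\lambda=1/2$, and discard the idle qubit.

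**Lemma 4 (noisy phases).** *Let $\mathcal S\subseteq\{0,\pm1\}^d$ consist of vectors with exactly $k$ nonzero entries, and let $s\in\mathcal S$ be uniform. An algorithm receives $n\le t$ independent pairs*
$$(x_i,\psi_i),\qquad\psi_i=s\cdot x_i+e_i\pmod{2\pi},$$
*with $x_i$ uniform and independent $e_i\sim\mathcal N(0,4k\sigma^2)$. In time $t$ it outputs a function $g:\mathbb T^d\to\mathbb C$, for which unbiased estimates of modulus at most one can be sampled in time $t$.*

*Suppose that $|\hat g(s)|\ge\gamma$ with probability at least $1/2$, and that $q^\ell\le\gamma^2|\mathcal S|/40$. Then LWE with parameters $(\ell,q,\sigma)$ has a distinguisher with advantage at least $1/(4t)$ and size $\mathrm{poly}(t,d,1/\gamma)$.*

*Proof of the theorem.* If $\epsilon<640\cdot2^{-L/2}$, the bound is trivial for large $L$, so assume otherwise. Use $\mathsf{LWE}_c$ with
$$c=a+1,\qquad\ell=\Big\lfloor\frac L{2(c+2)\log_2L}\Big\rfloor.$$
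For large $L$ we have $q\le L^{c+2}$, so $q^\ell\le2^{L/2}$. We also have $4kT\sigma^2\le4L^c\ell^{-2c}\le1$.

We first turn one noisy phase into $T$ exact copies. Put $v=2\ln(1/\lambda)>1$. Add independent Gaussian noise to $\psi_i$ so that its error $e$ has variance $v/T$. Draw independent $n_1,\dots,n_T\sim\mathcal N(0,v)$, with average $\bar n$, and prepare the states
$$\chi\big(e^{i(\psi_i+n_j-\bar n)}\big),\qquad j=1,\dots,T.$$
The Gaussian vector $(e+n_j-\bar n)_j$ has covariance $vI$. Given $x_i$, the joint state is therefore $\chi(\lambda e^{is\cdot x_i})^{\otimes T}$.

Run the learner on these states. By (2), a successful hypothesis has
$$|\hat h(s)|\ge\lambda/2-\sqrt{\epsilon/2}\ge\sqrt\epsilon/4=:\gamma.$$
Since $q^\ell\le2^{L/2}\le\epsilon2^L/640$, Lemma 4 applies. Using $t\ge d$, we obtain a distinguisher whose size and inverse advantage are $(t/\epsilon)^{O(1)}$. Exponential hardness forces $t/\epsilon\ge2^{\Omega(\ell)}$. ∎

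### C.1 Reduction from LWE (Proof of Lemma 4)

Consider the following test on vectors $u_1,\dots,u_n\in\mathbb T^d$. Choose $s\in\mathcal S$ uniformly, draw independent $r_i\sim\mathcal N(0,\sigma^2I_d)$, and give the algorithm
$$x_i=u_i+r_i,\qquad\psi_i=s\cdot(u_i-r_i).$$
On fresh uniform inputs, estimate $\hat g(s)$ to within $\gamma/4$, with failure probability $1/20$. Accept if the estimate has modulus at least $3\gamma/4$.

*Uniform case.* Suppose the $u_i$ are independent and uniform. Then $x_i$ is uniform and independent of $r_i$, and $\psi_i=s\cdot x_i-2s\cdot r_i$. This is the distribution in the lemma, so the test accepts with probability at least $0.45$.

*LWE case.* Suppose instead that
$$u_{ij}=\tfrac{2\pi}q\,\mathbf a_j\cdot\mathbf w_i+r'_{ij},$$
with common uniform $\mathbf a_1,\dots,\mathbf a_d$, independent secrets $\mathbf w_i$, and independent $r_i'\sim\mathcal N(0,\sigma^2I_d)$. Put $\mathbf y=\sum_js_j\mathbf a_j\in\mathbb Z_q^\ell$. Then
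$$x_{ij}=\tfrac{2\pi}q\,\mathbf a_j\cdot\mathbf w_i+(r_i'+r_i)_j,\qquad\psi_i=\tfrac{2\pi}q\,\mathbf y\cdot\mathbf w_i+s\cdot(r_i'-r_i).$$
The Gaussian vectors $r_i'+r_i$ and $r_i'-r_i$ are independent. The last term has law $\mathcal N(0,2k\sigma^2)$ for every $s\in\mathcal S$. Given the $\mathbf a_j$, the law of the data thus depends on $s$ only through $\mathbf y$.

Let $g_{\mathbf y}$ denote the output on data with this law. By Bessel's inequality, it has at most $4/\gamma^2$ Fourier coefficients of modulus at least $\gamma/2$. Hence
$$\Pr\big[|\hat g(s)|\ge\gamma/2\big]\le\frac1{|\mathcal S|}\sum_{\mathbf y}\sum_{s\in\mathcal S}\Pr\big[|\hat g_{\mathbf y}(s)|\ge\gamma/2\big]\le\frac{4q^\ell}{\gamma^2|\mathcal S|}\le\frac1{10}.$$
The test accepts with probability at most $0.15$.

*Hybrid step.* Given $d$ challenge samples $(\mathbf a_j,b_j)$, choose $i^*\in[n]$ uniformly and set $u_{i^*}=(b_j)_j$. Generate the earlier vectors as in the LWE case, using the same $\mathbf a_j$ and fresh secrets. Generate the later vectors uniformly. Telescoping gives advantage at least $0.3/n\ge1/(4t)$. Fixing the best $s$ removes the need to sample from $\mathcal S$. ∎

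## SM D. Lower bound with exact labels (Proof of Theorem 3)

**Theorem (formal statement of Theorem 3).** *Assume polynomial hardness of LWE. Fix $\delta\in(0,1)$ and an integer polynomial $t=t(d)\ge d$. For large $d$, no passive quantum learner with runtime $t$ achieves error $1/16$ on all instances with $C=d^\delta$ in either of the following classes. In both, $O$ is a single-qubit Pauli operator and $N,G\le3d$.*

*(a) Circuits on $\lceil40\ln t\rceil+2$ qubits, with adaptive access to exact Pauli expectation values at the training inputs. The input state is specified by a $d$-bit key, from which $p$ digits of any entry can be computed in time $\mathrm{poly}(d,p)$.*

*(b) Circuits on $|00\rangle$, with any number of copies per training input.*

The bounds on $N$, $G$ and the key length do not depend on $t$. The statement therefore excludes every runtime polynomial in these quantities.

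### D.1 Construction

Put $r=\lceil40\ln t\rceil$, $M=2^r$ and $k=\lfloor d^\delta/2\rfloor$. Then $t\le M\le\mathrm{poly}(d)$. Split the angles as $(x,\varphi)\in\mathbb T^{d-r}\times\mathbb T^r$. Let $\mathcal S$ be the set of binary vectors of length $d-r$ and weight $k$.

Apply the circuit of SM A.1 for $s\in\mathcal S$ to the angles $x$. Add a register of $r$ qubits, and apply $\exp(-i\varphi_jZ\otimes Z/2)$ between the probe and register qubit $j$. Each of these gates uses one RZ gate and two CNOT gates.

Label the register basis by $z\in\{\pm1\}^r$, and write $\mathbf1$ for the all-ones string. Let $\mathcal K\subset\mathbb C^M$ be the cube in which all real and imaginary parts lie in $[-1,1]$. For $\xi\in\mathcal K$, define
$$\mu_z=\frac{\delta_{z,\mathbf1}}2+\frac1{2M},\qquad b_z=\frac{\delta_{z,\mathbf1}}2+\frac{\xi_z}{4M},$$
$$\rho_0=\sum_z\mu_z\,|z\rangle\langle z|\otimes\chi(b_z/\mu_z)\otimes|0\rangle\langle0|.$$
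This is a state because $|b_z|\le\mu_z$ and $\sum_z\mu_z=1$.

The circuit multiplies $b_z$ by $e^{i(s\cdot x+z\cdot\varphi)}$. At training input $(x_i,\varphi_i)$, put $\theta_i=s\cdot x_i$. Every Pauli expectation value is then either a known constant or the real or imaginary part of
$$F_\theta(i,V)=e^{i\theta_i}\sum_zb_z\,z^Ve^{iz\cdot\varphi_i},\qquad V\subseteq[r],\tag{6}$$
where $z^V=\prod_{j\in V}z_j$. Note that $|F_\theta|\le1$.

The target, for $O=X$ on the probe, is
$$f(x,\varphi)=\mathrm{Re}\sum_zb_ze^{i(s\cdot x+z\cdot\varphi)}.$$
For every $\xi$ and large $d$, it satisfies
$$\mathbb E\|\nabla f\|_2^2=(k+r)\|f\|^2\le d^\delta,\qquad\hat f(s,\mathbf1)=b_{\mathbf1}/2=\tfrac14+O(1/M).\tag{7}$$

**Lemma 5 (masking).** *Let $\varphi_1,\dots,\varphi_n$ be independent and uniform, with $n\le t$. With probability at least $1-1/t$ they have the following property.*

*Suppose $|\theta_i-\theta_i'|\le\eta$ for all $i$, and let $\xi$ be uniform in $\mathcal K$. For any algorithm making at most $t$ adaptive queries, its output laws with the exact oracles $F_\theta$ and $F_{\theta'}$ differ by at most $12M^{3/2}t^{1/2}\eta$ in total variation.*

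### D.2 Proof of the theorem

*Part (a).* Suppose that a learner exists. Generate the binary digits of $\xi$ by a pseudorandom function with a $d$-bit key, setting digits beyond its exponentially large domain to zero. These input states have the required description. By (2) and (7), with probability at least $2/3$ the learner outputs $h$ with
$$|\hat h(s,\mathbf1)|\ge\tfrac14-\tfrac1{\sqrt{32}}-o(1)>0.07.$$

Given oracle access to the digits of $\xi$, one can choose $s$ uniformly, run the learner using (6), and estimate this coefficient to within $0.01$. This takes polynomial time because $M=\mathrm{poly}(d)$. The probability that the estimate has modulus at least $0.06$ therefore changes negligibly when the digits become truly random. For uniform $\xi\in\mathcal K$, it follows that
$$\Pr\big[|\hat h(s,\mathbf1)|\ge1/20\big]\ge2/3-o(1).\tag{8}$$
The event in (8) involves only $h$ and $s$.

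Now take $t$ noisy phases $(x_i,\psi_i)$ as in Lemma 4, in dimension $d-r$. Sample the $\varphi_i$ and $\xi$ uniformly, and answer the learner's queries with $F_\psi$. This requires no knowledge of $s$.

Condition on $s$, the inputs and the errors $e_i$, and apply Lemma 5. Since $\mathbb E\max_i|e_i|\le2t\sqrt k\,\sigma$, the probability in (8) changes by at most
$$1/t+24(Mt)^{3/2}\sqrt k\,\sigma.\tag{9}$$
Take $\ell=\lfloor\sqrt k\rfloor$. A sufficiently large constant $c$ in $\sigma=\ell^{-c}$ makes (9) tend to zero.

Output $g(x)=\mathbb E_\varphi[h(x,\varphi)e^{-i\mathbf1\cdot\varphi}]$. Sampling $\varphi$ gives an unbiased estimate of modulus at most one, and $\hat g(s)=\hat h(s,\mathbf1)$. Moreover,
$$q^\ell=2^{O(\sqrt k\log k)},\qquad|\mathcal S|\ge2^k.$$
Lemma 4 applies with $\gamma=1/20$. It gives a distinguisher of size $\mathrm{poly}(\ell)$ and advantage $1/\mathrm{poly}(\ell)$, a contradiction.

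*Part (b).* Use the family (3) with binary $s$ of the same weight $k$ and with $\lambda=1$, preparing the probe by one Hadamard gate. Answer each request for a copy at $x_i$ with $\chi(e^{i\psi_i})$.

Each copy is within trace distance $|e_i|/2$ of the correct state. The learner's output law thus changes by at most $t^2\sqrt k\,\sigma$, which is $o(1)$ for the same $\ell$ and large $c$. By (2), success implies $|\hat h(s)|\ge1/4$. Lemma 4 again gives a contradiction. ∎

### D.3 Absorbing phase errors (Proof of Lemma 5)

*Conditioning of the queries.* Associate with a query $(i,V)$ the row $(z^Ve^{iz\cdot\varphi_i})_z$, which has squared norm $M$. Distinct queries at the same input give orthogonal rows.

For inputs $i\ne i'$, the inner product divided by $M$ factorizes over the register. Each factor has modulus $|\cos(\varphi_{ij}-\varphi_{i'j})|$ or $|\sin(\varphi_{ij}-\varphi_{i'j})|$. For all $V,V'$ simultaneously, its modulus is thus at most
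$$B_{ii'}=\prod_{j=1}^r\max\big\{|\cos(\varphi_{ij}-\varphi_{i'j})|,\ |\sin(\varphi_{ij}-\varphi_{i'j})|\big\}.$$
We have $\mathbb EB_{ii'}=(2\sqrt2/\pi)^r\le e^{-r/10}\le t^{-4}$. By Markov's inequality and a union bound, all $B_{ii'}\le1/(2t)$ with probability at least $1-1/t$.

Assume this event. By Gershgorin's theorem, the matrix $A$ formed from *any* $t$ distinct queries satisfies
$$AA^\dagger\succeq(M/2)I.\tag{10}$$

*Density of a transcript.* A quantum algorithm with classical queries can be simulated by a computationally unbounded randomized algorithm. By fixing its randomness, we may assume that the strategy is deterministic. We may also assume that it makes exactly $t$ distinct queries.

A sequence of answers $y\in\mathbb C^t$ then determines the queries $(i_j,V_j)$ and their matrix $A$. By (6), the strategy produces $y$ exactly when $A\xi=w_\theta(y)$, where
$$w_\theta(y)_j=4M\Big(e^{-i\theta_{i_j}}y_j-\tfrac12e^{i\mathbf1\cdot\varphi_{i_j}}\Big).$$

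There are finitely many query sequences. On the set of transcripts that produce a given sequence, the adaptive law agrees with the law for those fixed queries. The transcript therefore has density
$$D_\theta(y)=J_A\,\frac{\mathrm{vol}\{\xi\in\mathcal K:A\xi=w_\theta(y)\}}{\mathrm{vol}\,\mathcal K}.$$
The numerator is the volume within the affine slice. The Jacobian factor $J_A$ does not depend on $\theta$, because multiplication by a phase preserves area.

*Comparison of slices.* Put $\varrho=4\sqrt{2Mt}\,\eta$. The claim is trivial if $\varrho\ge1$. Otherwise define $D^-$ like $D_\theta$, with $(1-\varrho)\mathcal K$ in place of $\mathcal K$ in the numerator. Then $D^-\le D_\theta$, and
$$\int D^-=\Pr[\xi\in(1-\varrho)\mathcal K]=(1-\varrho)^{2M}.$$

Suppose $D^-(y)>0$. Then all $|y_j|\le1$, so
$$\|w_{\theta'}(y)-w_\theta(y)\|_2\le4M\sqrt t\,\eta.$$
By (10), there is a vector $\xi^*$ with $A\xi^*=w_{\theta'}(y)-w_\theta(y)$ and $\|\xi^*\|_2\le\varrho$. Translation by $\xi^*$ maps the slice defining $D^-(y)$ into the slice defining $D_{\theta'}(y)$. Hence $D^-\le D_{\theta'}$ as well.

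The two transcript laws thus share mass at least $(1-\varrho)^{2M}$. Their total variation distance is at most
$$2M\varrho\le12M^{3/2}t^{1/2}\eta.\qquad∎$$
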